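\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}
\newcommand{\bp}{\bar p}
\newcommand{\mf}{\bar f}

\begin{document}

\title{\bf Equilibrium Bidding in Blockchain Clearing:\\ Zero Recovery in Networks with Small Exposures\\ and Independent Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
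We determine the recovery rate produced by the game of Amini, Bichuch and Feinstein, in which the creditors of a financial network bid fees to blockchain miners for seniority. We assume that block capacity does not bind, that bilateral exposures are small, and that endowments have bounded densities. We also assume that each bank's expected marginal utility, and its chance of paying its debts from its own cash, are bounded away from zero. If endowments are independent, the recovery rate is asymptotically zero. In every pure or mixed Nash equilibrium, the net worths solve the Rogers--Veraart equations with no recovery, the miners collect the value of all defaulted estates, and the fee at each position of a payment queue is the debtor's default probability given that this position is paid. These statements hold up to expected errors, averaged over banks, of order $\delta^{1/5}+F^{-1/2}$, where $\delta$ is the largest exposure and $1/F$ is the fee increment. The bound is uniform in the size and topology of the network. Conversely, every solution of the zero-recovery equation for default probabilities is approximately attained by an approximate equilibrium. With a systematic shock, the formulas for fees and expected revenue hold up to a constant factor, and the outcome can be worse than zero recovery. In one family of networks, any fixed crisis probability in $(0,0.05]$ makes $90\%$ of the banks default, in the limit, when the crisis does not occur. Under centralized clearing none of them would.
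\end{abstract}

\section{Introduction}\label{sec:intro}

How far a default spreads depends on how much the creditors recover. Models of centralized clearing take this recovery rate as a parameter. Amini, Bichuch and Feinstein~\cite{ABF} proposed to let a market set it. In their mechanism, obligations are cleared on a blockchain, each creditor offers the miners a fraction of its claim, and higher offers are paid first. In this paper, we solve the resulting game asymptotically for networks with small exposures and independent shocks, and we find that the market sets the recovery rate to zero.

Sections~\ref{sec:lit}--\ref{sec:contrib} discuss earlier work, the question and our results. Section~\ref{sec:overview} states the assumptions, and Section~\ref{sec:central} recalls centralized clearing. In Section~\ref{sec:decentral}, we approximate blockchain clearing under arbitrary mixed strategies. In Section~\ref{sec:bidding}, we characterize the equilibria and draw the consequences for systemic risk. Section~\ref{sec:conclusion} lists what remains open.

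\subsection{Literature Review}\label{sec:lit}

Eisenberg and Noe~\cite{EN} model clearing with full recovery and pro-rata payments, and Rogers and Veraart~\cite{RV} add default costs. With full recovery, contagion tends to be weak~\cite{GY}. With zero recovery, large cascades can occur~\cite{GK,ACM}. Fixed point equations in which banks value their claims by default probabilities appear in~\cite{NEVA}. Games on clearing networks have mostly let the \emph{debtors} act, by choosing priorities~\cite{BHS,KKZ,HW} or by delaying payment; see~\cite{EK} for a large-network limit of the latter kind.

The closest work is~\cite{ABF}, where the \emph{creditors} act. It constructs the clearing solution for given bids, shows that mixed equilibria exist and pure ones need not, and solves a three-bank example. It also notes that zero fees are an equilibrium when no default is possible. We know of no earlier description of the equilibria of a general network with default risk.

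For a single debtor with exogenous assets, the game is a pay-as-bid auction with random supply; see~\cite{AHP,PW}. The competitive benchmark for such markets is due to Prescott~\cite{Prescott}: price times probability of sale is the same for all units. Dana~\cite{Dana} derives it as a limit of oligopoly equilibria. Our fee formula is a network form of Prescott's condition. That a race among creditors is wasteful is a classical argument for bankruptcy law~\cite{Jackson}. That priority fees transfer value to block builders is well known in trading~\cite{Daian,CCD}. Our use of concentration inequalities follows the theory of large games~\cite{Kalai}.

\subsection{Motivation}\label{sec:motivation}

Two suggestions are made in~\cite[Section 5.3]{ABF} on the basis of examples. The first is that optimal fees measure default risk. The second is that blockchain clearing may recover more than centralized clearing with default costs, and so reduce contagion. Both bear directly on whether the mechanism should be used.

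A simple argument supports the first and casts doubt on the second. The last position in a debtor's queue is free, but it is paid only if the debtor is solvent. If creditors can move freely between positions, every position should be worth as much as the last one. A claim is then worth its face value times the probability of solvency, which is its value under zero recovery.

In a network this argument has gaps. The assets of each debtor depend on all the bids. A bank that moves up one queue displaces banks that may owe it money. Under limited liability, a bank cares only about states in which it survives. Finally, strategies may be mixed and bids may be tied. Our proofs address these points without any restriction on the shape of the network.

\subsection{Primary contributions}\label{sec:contrib}

All results assume non-binding block capacity and Assumption~\ref{ass} below. Errors are averaged over banks, and they vanish with the largest exposure and the fee increment.
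\begin{enumerate}
\item For independent endowments, we prove that \emph{every} Nash equilibrium yields zero recovery and that fees equal conditional default probabilities (Theorem~\ref{thm:main}). Hence centralized clearing with any recovery rate, given a cash injection whose expected size per bank vanishes, is at least as good for every bank in every state (Corollary~\ref{cor:dom}). A converse (Theorem~\ref{thm:converse}) shows that the zero-recovery equation characterizes the default probabilities of approximate equilibria.
\item For endowments with a common factor, we bound the fees and the miners' expected revenue above and below by constant multiples of the same expressions (Theorem~\ref{thm:sys}). The constant is one if banks maximize expected net worth.
\item We show that the effect on stability can be large. In Example~\ref{ex:indep}, the limiting default rate is below $2\%$ under Eisenberg--Noe clearing and is $90\%$ in every blockchain equilibrium. In Proposition~\ref{prop:crisis}, the possibility of a rare crisis causes mass default in normal times, which no centralized recovery rate would do.
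\end{enumerate}

\section{Overview of Financial Setting}\label{sec:overview}

There are $n$ banks. Bank $i$ has a random endowment $x_i\ge0$ and owes $L_{ij}\ge 0$ to bank $j$, with $L_{ii}=0$ and $\bp_i:=\sum_jL_{ij}$. Outside creditors are banks with $\bp_i=0$. Bids are placed before the endowments are drawn. The system then clears, and bank $i$ receives the payoff $W_i(K_i)$, where $K_i$ is its net worth. We omit collateral, which in the decentralized system of~\cite{ABF} only replaces $x_i$ by the initial cash account and $L$ by its unsecured part.

\begin{assumption}\label{ass}
There are constants $g>0$ and $\delta,\kappa,\lambda\in(0,1]$ and a random element $Z$, the systematic factor, such that the following hold for all $i,j$.
\begin{enumerate}
\item[(i)] $\bp_i\le1$, $\sum_kL_{ki}\le 1$ and $L_{ij}\le\delta$.
\item[(ii)] The endowments are integrable and, given $Z$, independent. Given $Z$, each $x_i$ has a density bounded by $g$, and $\P(x_i\ge\bp_i\mid Z)\ge\kappa$.
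\item[(iii)] $W_i$ is nondecreasing and $1$-Lipschitz, and for $0\le y<y'\le1$,
\[\E[W_i(x_i+y'-\bp_i)-W_i(x_i+y-\bp_i)\mid Z]\ge\lambda(y'-y).\]
\end{enumerate}
\end{assumption}

The first two bounds in (i) fix the unit of account. The factor $Z$ may take values in any measurable space, and a constant $Z$ means independent endowments. The payoffs of~\cite{ABF} are $W_i(K)=u_i(K^+)$. If the slope of $u_i$ lies in $[\ell,1]$ with $\ell>0$, then (ii) gives (iii) with $\lambda=\kappa\ell$; no concavity or convexity is needed. Banks that maximize expected net worth have $\lambda=1$. The last condition in (ii) holds, for example, for lognormal endowments with parameters in a compact set.

Assumption~\ref{ass} is in force throughout. We write $\av{y_i}:=\frac1n\sum_iy_i$, so that (i) gives $\av{\sum_jL_{ji}y_j}\le\av{y_j}$ for $y\ge0$. \emph{The letter $C$ denotes constants that depend only on $g$, $\kappa$ and $\lambda$.}

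\section{Default Contagion in Centralized Clearing Systems}\label{sec:central}

Let $A_i(p):=x_i+\sum_{j:\bp_j>0}L_{ji}p_j/\bp_j$. With recovery rate $\alpha\in[0,1]$, the clearing payments of~\cite{RV} are the fixed points of
\[\Phi_i^\alpha(p):=\begin{cases}\bp_i&\text{if }A_i(p)\ge\bp_i,\\ \alpha A_i(p)&\text{otherwise.}\end{cases}\]
The case $\alpha=1$ is that of~\cite{EN}. By Tarski's theorem there is a greatest fixed point, and it dominates every $p\in[0,\bp]$ with $p\le\Phi^\alpha(p)$. Let $K^\alpha(x)$ be the vector of net worths $A_i(p)-\bp_i$ at this fixed point. For $\alpha=0$, the clearing net worths are the solutions of
\begin{equation}\label{eq:zero}
K_i=x_i+\sum_jL_{ji}\ind{K_j\ge0}-\bp_i .
\end{equation}
Replacing each indicator by a probability leads to the \emph{zero-recovery equation} $\theta=\Theta(\theta)$ for default probabilities $\theta\in[0,1]^n$, where
\[\Theta_i(\theta):=\P\Bigl(x_i+\sum_jL_{ji}(1-\theta_j)<\bp_i\Bigr).\]

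\begin{proposition}\label{prop:compare}
If $K$ solves~\eqref{eq:zero} with $x$ replaced by $x+\xi$ for some $\xi\in\R^n$, then $K\le K^\alpha(x+\xi^+)$ for every $\alpha\in[0,1]$.
\end{proposition}
\begin{proof}
Put $p_j:=\bp_j\ind{K_j\ge0}$. With endowments $x+\xi^+$ we have $A_i(p)-\bp_i\ge K_i$ for all $i$, and hence $p\le\Phi^\alpha(p)$. The greatest fixed point dominates $p$, and $A_i$ is nondecreasing.
\end{proof}

\section{Default Contagion in Decentralized Clearing Systems}\label{sec:decentral}

\subsection{Blockchain Clearing}

Fees lie in the grid $\{0,1/F,\dots,1\}$. Amounts are multiples of $1/D$, where all $DL_{ij}$ are integers; none of our bounds depends on $D$. A pure strategy $b_i$ of bank $i$ splits each claim $L_{ji}$ into amounts $b_{ji}(f)\ge0$ offered at the proportional fees $f$. The \emph{book} of debtor $j$ is the measure $B_j:=\sum_ib_{ji}$ on the grid, of mass $\bp_j$. For any book $B$ and $u\in[0,1]$, let
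\[Q_B(f,u):=(1-u)B((f,1])+uB([f,1]).\]
As $u$ varies, this runs over the queue positions occupied by the bids at fee $f$.

When block capacity does not bind, higher fees are paid first and ties are paid pro rata. The terminal equations of~\cite[Section 4.2]{ABF} for the assets $a_i$, the net receipts $I_i$ and the net worths $K_i$ can then be written as
\begin{equation}\label{eq:clear}
a_i=x_i+I_i,\qquad I_i=\sum_{j,f}(1-f)b_{ji}(f)\int_0^1\ind{Q_{B_j}(f,u)\le a_j}\,du,\qquad K_i=a_i-\bp_i .
\end{equation}
We use the greatest solution, which exists by Tarski's theorem. Note that $I_i\in[0,1]$. Per bank, the miners' revenue and the value of the defaulted estates are
\[M:=\av{\min\{a_i,\bp_i\}-I_i},\qquad \mathcal E:=\av{a_i\ind{K_i<0}}.\]

Under a mixed profile $\sigma$, the strategies $b_1,\dots,b_n$ are independent of one another and of $(Z,x)$. Let $U_i(\sigma):=\E W_i(K_i)$, and define the average regret
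\[R(\sigma):=\av{\max_bU_i(b,\sigma_{-i})-U_i(\sigma)}\in[0,1].\]
The Nash equilibria are the profiles with $R(\sigma)=0$. They exist because the game is finite.

\subsection{Limiting Net Worths}

Fix any mixed profile $\sigma$. Let $\bar B_j:=\E B_j$ be the mean book and $\bar Q_j:=Q_{\bar B_j}$. For $q\in(0,\bp_j]$, the \emph{fee at position $q$} is the grid point $f=\mf_j(q)$ with $\bar B_j((f,1])<q\le\bar B_j([f,1])$. We call the level sets of $\mf_j$ \emph{tranches}. For any bounded measurable $h$,
\begin{equation}\label{eq:cov}
\sum_f\bar B_j(f)\int_0^1h(f,\bar Q_j(f,u))\,du=\int_0^{\bp_j}h(\mf_j(q),q)\,dq .
\end{equation}
From now on, integrals over queue positions of bank $j$ run over $(0,\bp_j]$.

Condition on $Z=z$. A \emph{survival profile} is a family $S=(S_j)$ of nonincreasing functions $S_j:[0,\bp_j]\to[0,1]$. We read $S_j(q)$ as the probability that position $q$ is paid. It assigns to a unit bid on $j$ at fee $f$, and to a pure strategy $b$ of bank $i$, the values
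\[\psi_j^S(f):=(1-f)\int_0^1S_j(\bar Q_j(f,u))\,du,\qquad \Psi_i^S(b):=\sum_{j,f}b_{ji}(f)\psi_j^S(f).\]
For $h\in\R$ define a new survival profile by
\[(T_hS)_j(q):=\P\bigl(x_j+\Psi_j^S(b_j)+h\ge q\mid Z=z\bigr),\qquad b_j\sim\sigma_j .\]
This is nondecreasing in $S$ and in $h$. We use the two seminorms $\|S\|:=\av{\int|S_j(q)|\,dq}$ and $\|S\|_*:=\av{\sup_q|S_j(q)|}$.

\begin{lemma}\label{lem:contract}
For survival profiles $S,S'$ and $h,h'\in\R$,
\begin{gather}
\av{\E|\Psi_i^S(b_i)-\Psi_i^{S'}(b_i)|}\le\|S-S'\|,\qquad \av{\max_b|\Psi_i^S(b)-\Psi_i^{S'}(b)|}\le\|S-S'\|_*,\label{eq:psi}\\
\|T_hS-T_{h'}S'\|\le(1-\kappa)\|S-S'\|+|h|+|h'|,\label{eq:T1}\\
\|T_hS-T_{h'}S'\|_*\le g\bigl(\|S-S'\|+|h|+|h'|\bigr).\label{eq:T2}
\end{gather}
Moreover, $T_0$ has a unique fixed point $S^\sigma$. Its components are $g$-Lipschitz and at least $\kappa$.
\end{lemma}
\begin{proof}
The first bound in~\eqref{eq:psi} follows from~\eqref{eq:cov}, and the second from Assumption~\ref{ass}(i). Write $\Psi=\Psi_j^S(b_j)$ and $\Psi'=\Psi_j^{S'}(b_j)$. These are nonnegative and independent of $x_j$, so
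\[\int|(T_0S)_j-(T_0S')_j|\,dq\le\E\bigl|\min\{x_j+\Psi,\bp_j\}-\min\{x_j+\Psi',\bp_j\}\bigr|\le(1-\kappa)\E|\Psi-\Psi'|.\]
Together with $\|T_hS-T_0S\|\le|h|$, this gives~\eqref{eq:T1}. The density bound gives $|(T_hS)_j(q)-(T_{h'}S')_j(q)|\le g\E|\Psi-\Psi'+h-h'|$, and hence~\eqref{eq:T2}.

The iterates of $T_0$ started at $0$ increase, and they are $g$-Lipschitz and at least $\kappa$ after the first step. They therefore converge uniformly, and the limit is a fixed point by~\eqref{eq:T2}. Two fixed points satisfy $\|S-S'\|=0$ by~\eqref{eq:T1}, and so coincide by~\eqref{eq:T2}.
\end{proof}

We write $S_j(q|z)$, $\psi_j(f|z)$ and $\Psi_i(b|z)$ for the quantities attached to $S^\sigma$, and put
\[s_j(z):=S_j(\bp_j|z),\qquad \tilde a_i:=x_i+\Psi_i(b_i|Z).\]
Thus $S_j(q|Z)=\P(\tilde a_j\ge q\mid Z)$. The next lemma shows that this approximation is accurate not only under $\sigma$ but also after any unilateral deviation.

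\begin{lemma}\label{lem:mf}
There are numbers $e_k$ with $\av{e_k}\le C\delta^{2/5}$ such that, for every bank $k$ and every pure strategy $b$ of $k$,
\[\E|I_k-\Psi_k(b|Z)|\le e_k\qquad\text{under the profile }(b,\sigma_{-k}).\]
Under $\sigma$, the numbers $c_i:=\sup_q\P\bigl(\ind{a_i\ge q}\ne\ind{\tilde a_i\ge q}\bigr)$ satisfy $\av{c_i}\le C\delta^{1/5}$.
\end{lemma}
\begin{proof}
Condition on $Z=z$. Set $\eta:=\delta^{2/5}$, $h:=6\eta$ and $\beta:=\exp(-2\eta^2/\delta)=\exp(-2\delta^{-1/5})$. We will use Hoeffding's inequality in the following form. A sum of independent variables $Y_l\in[0,\ell_l]$, with $\ell_l\le\delta$ and $\sum_l\ell_l\le1$, exceeds its mean by $\eta$ with probability at most $\beta$, and likewise from below.

Define $S^{-,0}:=0$, $S^{+,0}:=1$ and $S^{\pm,t+1}:=T_{\pm h}S^{\pm,t}$. By monotonicity, $S^{-,t}\le S^\sigma\le S^{+,t}$. By~\eqref{eq:T1}, $\|S^{+,t}-S^{-,t}\|\le(1-\kappa)^t+2h/\kappa$. Taking $\tau:=1+\lceil\kappa^{-1}\log(1/\delta)\rceil$ and using~\eqref{eq:T2},
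\begin{equation}\label{eq:gap}
\|S^{+,\tau}-S^{-,\tau}\|_*\le C\eta .
\end{equation}
Now fix $k$ and $b$, and let the banks play $(b,\sigma_{-k})$, so that $b_k=b$. The mean books and the profiles $S^{\pm,t}$ remain those of $\sigma$.

\emph{Step 1: the books are close to the mean books.} Call a subset of the grid an upper set if it is empty or consists of all fees above some level. Upper sets form a chain. For each integer $l\ge0$, select the smallest and the largest upper set whose $\bar B_j$-mass lies in $[l\eta,(l+1)\eta)$, if there is one. At most $4/\eta$ sets are selected. The deviation of $k$ changes the expected mass of any set by at most $\delta\le\eta$. Hence, outside an event of probability $8\beta/\eta$, we have $|B_j-\bar B_j|\le2\eta$ on all selected sets. Every upper set lies between two selected sets whose $\bar B_j$-masses are within $\eta$ of its own. So, outside the same event,
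\begin{equation}\label{eq:book}
|Q_{B_j}(f,u)-\bar Q_j(f,u)|\le3\eta\qquad\text{for all }f,u.
\end{equation}

\emph{Step 2: the receipts lie between the iterates.} Write $\Psi_i^{\pm,t}:=\Psi_i^{S^{\pm,t}}(b_i)$, and let $P_t$ be the maximum over $i$ of the probability that
\begin{equation}\label{eq:sandwich}
\Psi_i^{-,t}-3\eta\le I_i\le\Psi_i^{+,t}+3\eta
\end{equation}
fails. Clearly $P_0=0$. Call $j$ \emph{good} if it satisfies~\eqref{eq:book} and~\eqref{eq:sandwich} at stage $t$. Fix $i$ and set
\[Y_j^\pm:=\sum_f(1-f)b_{ji}(f)\int_0^1\ind{\bar Q_j(f,u)\le x_j+\Psi_j^{\pm,t}\pm h}\,du\in[0,L_{ji}].\]
If $j$ is good, its contribution to $I_i$ in~\eqref{eq:clear} lies between $Y_j^-$ and $Y_j^+$, because $h=3\eta+3\eta$. Therefore
\[\sum_jY_j^--X\le I_i\le\sum_jY_j^++X,\qquad X:=\sum_{j\text{ not good}}L_{ji}.\]
By Markov's inequality, $\P(X>\eta)\le(P_t+8\beta/\eta)/\eta$. This requires no independence.

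Given $b_i$, the variable $Y_j^\pm$ depends only on $(x_j,b_j)$, so these variables are independent over $j\ne i$. For $j\neq k$, the conditional mean of $Y_j^\pm$ is $\sum_fb_{ji}(f)\psi_j^{S^{\pm,t+1}}(f)$. For $j=k$, it differs from this expression by at most $\delta\le\eta$. Outside an event of probability $2\beta$, we thus have $\sum_jY_j^-\ge\Psi_i^{-,t+1}-2\eta$ and $\sum_jY_j^+\le\Psi_i^{+,t+1}+2\eta$. It follows that
\[P_{t+1}\le P_t/\eta+10\beta/\eta^2,\qquad\text{and so}\qquad P_\tau\le10\tau\eta^{-\tau-1}\beta\le C\eta .\]
The last inequality holds because $\tau\eta^{-\tau-2}$ grows at most like $\exp(C\log^2(1/\delta))$ as $\delta\to0$, while $\beta=\exp(-2\delta^{-1/5})$.

\emph{Step 3: conclusion.} The number $\Psi_k(b|z)$ lies between $\Psi_k^{-,\tau}$ and $\Psi_k^{+,\tau}$. By Step 2,
\[\E\bigl[\,|I_k-\Psi_k(b|z)|\;\big|\;Z=z\bigr]\le\max_{b'}\bigl(\Psi_k^{S^{+,\tau}}(b')-\Psi_k^{S^{-,\tau}}(b')\bigr)+C\eta .\]
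Let $e_k$ be the expectation of the right-hand side over $Z$. Then $\av{e_k}\le C\eta$ by~\eqref{eq:psi} and~\eqref{eq:gap}.

Averaging over $b\sim\sigma_i$ gives $\E|a_i-\tilde a_i|\le e_i$ under $\sigma$. If the two indicators in $c_i$ differ, then $|\tilde a_i-q|\le\delta^{1/5}$ or $|a_i-\tilde a_i|>\delta^{1/5}$. Hence $c_i\le2g\delta^{1/5}+e_i\delta^{-1/5}$.
\end{proof}

\section{Optimal Bidding}\label{sec:bidding}

The results of this section apply to every mixed profile $\sigma$, with errors measured by
\[\gamma:=\delta^{1/5}+F^{-1/2}+R(\sigma)^{1/2}.\]
At a Nash equilibrium the last term is zero.

\subsection{Nash Equilibrium Bidding}

The value of position $q$ in the queue of bank $j$ is
\[v_j(q|z):=(1-\mf_j(q))S_j(q|z).\]
We first show that incentives tie this value to the solvency probability $s_j(z)$. Let $\varphi(y):=\min\{\lambda y,y\}$, and for a bounded function $Y$ of $Z$ put $\Lambda(Y):=\E\varphi(Y)$. The function $\varphi$ is nondecreasing, $1$-Lipschitz, positively homogeneous and superadditive. By Assumption~\ref{ass}(iii), changing a bank's receipts from one $[0,1]$-valued function of $Z$ to another, with difference $Y$, raises its payoff by at least $\Lambda(Y)$. We suppress the argument $Z$ where no confusion can arise.

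\begin{lemma}\label{lem:eq}
There are functions $\Delta_j\ge0$ with $\av{\int\Delta_j(q)\,dq}\le C\gamma$ such that, for all $j$ and $q\in(0,\bp_j]$,
\[\max\Bigl\{\Lambda\bigl(v_j(q)-s_j\bigr),\ \Lambda\bigl(s_j-v_j(q)\bigr),\ \E\bigl|\psi_j(\mf_j(q))-v_j(q)\bigr|\Bigr\}\le\Delta_j(q).\]
\end{lemma}
\begin{proof}
\emph{Step 1: few bids can be improved.} Let $r_j(f):=\max_{f'}\Lambda(\psi_j(f')-\psi_j(f))\ge0$. Given a pure strategy $b$ of bank $k$, form $b'$ by moving each amount $b_{jk}(f)$ to a fee attaining this maximum. This is feasible for every $D$. By Lemma~\ref{lem:mf} and superadditivity,
\[U_k(b',\sigma_{-k})-U_k(b,\sigma_{-k})\ge\Lambda\bigl(\Psi_k(b')-\Psi_k(b)\bigr)-2e_k\ge\sum_{j,f}b_{jk}(f)r_j(f)-2e_k .\]
Average over $b\sim\sigma_k$ and over $k$. With $\rho_j:=\int r_j(\mf_j(q))\,dq$, we get $\av{\rho_j}\le R(\sigma)+2\av{e_k}\le C\gamma^2$. Now fix $j$ with $\bp_j>0$ and drop it from the notation.

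\emph{Step 2: ties matter little.} Let $V(q|z)$ be the supremum of $v(\cdot|z)$ over the tranche containing $q$, and let $f^+(q):=\min\{\mf(q)+1/F,1\}$. If $\mf(q)<1$, a bid at $f^+(q)$ stands ahead of this whole tranche. If $\mf(q)=1$, then $V(q)=0$. In both cases,
\begin{equation}\label{eq:outbid}
\psi(f^+(q))\ge V(q)-1/F .
\end{equation}
Put $y(q):=\psi(\mf(q))-v(q)$. Since $\psi(\mf(q))$ is the average of $v$ over the tranche, $y$ integrates to zero on each tranche, and $V(q)-\psi(\mf(q))\ge y(q)^-$. By~\eqref{eq:outbid}, $r(\mf(q))\ge\lambda\E y(q)^--1/F$. Hence
\[\int\E|y(q)|\,dq=2\int\E y(q)^-\,dq\le\frac2\lambda\Bigl(\rho+\frac1F\Bigr).\]
So the function $H(t):=r(\mf(t))+1/F+\E|y(t)|$ has integral $N$ with $0<N\le3(\rho+1/F)/\lambda$. A bid at position $t$ can be moved to the fee $f^+(q)$ or to the fee $0$. Using~\eqref{eq:outbid} and $\psi(0)\ge s$, we obtain, for all $q$ and $t$,
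\begin{equation}\label{eq:H}
\Lambda(v(q)-v(t))\le H(t),\qquad\Lambda(s-v(t))\le H(t).
\end{equation}

\emph{Step 3: the end of the queue sets the price.} Let $d:=\sup_q\Lambda(v(q)-s)^+\le1$. Since $S$ is $g$-Lipschitz, $v(t)\le s+g(\bp-t)$. So~\eqref{eq:H} gives $H(t)\ge d-g(\bp-t)$. If $\sqrt N\le\bp$, integration over $(\bp-\sqrt N,\bp]$ gives $N\ge d\sqrt N-gN/2$. Otherwise $\bp d\le\sqrt N$. In both cases, $\bp d\le(1+g)\sqrt N$.

The function $\Delta:=H+d$ bounds the three quantities in the statement, and $\int\Delta\le N+(1+g)\sqrt N$. Finally, $\av{N_j}\le C\gamma^2$ and $\gamma\le3$, so Jensen's inequality completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with independent endowments ($Z$ constant). Let $\sigma$ be any mixed profile, and let $\theta_i:=\P(K_i<0)$. Then:
\begin{enumerate}
\item[(a)] The recovery rate is zero, and the miners collect the value of the defaulted estates:
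\[\Bigl\langle\E\Bigl|I_i-\sum_jL_{ji}\ind{K_j\ge0}\Bigr|\Bigr\rangle\le C\gamma,\qquad\E|M-\mathcal E|\le C\gamma .\]
\item[(b)] The default probabilities solve the zero-recovery equation: $\av{|\theta_i-\Theta_i(\theta)|}\le C\gamma$.
\item[(c)] Fees are conditional default probabilities:
\[\Bigl\langle\int\bigl|\mf_j(q)-\P(K_j<0\mid a_j\ge q)\bigr|\,dq\Bigr\rangle\le C\gamma .\]
\end{enumerate}
In particular, these bounds hold with $\gamma=\delta^{1/5}+F^{-1/2}$ at every Nash equilibrium.
\end{theorem}
\begin{proof}
As $Z$ is constant, $\Lambda=\varphi$, and $\max\{\varphi(y),\varphi(-y)\}=\lambda|y|$. Lemma~\ref{lem:eq} therefore gives $|v_j(q)-s_j|\le\Delta_j(q)/\lambda$ and $|\psi_j(\mf_j(q))-s_j|\le2\Delta_j(q)/\lambda$. By~\eqref{eq:cov},
\begin{equation}\label{eq:value}
\Bigl\langle\E\Bigl|\Psi_i(b_i)-\sum_jL_{ji}s_j\Bigr|\Bigr\rangle\le\Bigl\langle\int|\psi_j(\mf_j(q))-s_j|\,dq\Bigr\rangle\le C\gamma .
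\end{equation}

(a) The indicators $\ind{\tilde a_j\ge\bp_j}$ are independent with means $s_j$, and each differs from $\ind{K_j\ge0}$ with probability at most $c_j$. Since $\sum_jL_{ji}^2\le\delta$,
\[\E\Bigl|\sum_jL_{ji}\bigl(\ind{K_j\ge0}-s_j\bigr)\Bigr|\le\sqrt\delta+\sum_jL_{ji}c_j .\]
With~\eqref{eq:value} and Lemma~\ref{lem:mf}, this proves the first bound. The second follows from the identity
\[M-\mathcal E=\av{\bp_i\ind{K_i\ge0}-I_i}=\Bigl\langle\sum_jL_{ji}\ind{K_j\ge0}-I_i\Bigr\rangle.\]

(b) We have $|\theta_j-(1-s_j)|\le c_j$ and $1-s_i=\P(x_i+\Psi_i(b_i)<\bp_i)$. By the density bound,
\[|\theta_i-\Theta_i(\theta)|\le c_i+g\E\Bigl|\Psi_i(b_i)-\sum_jL_{ji}s_j\Bigr|+g\sum_jL_{ji}c_j .\]
Now apply~\eqref{eq:value}.

(c) Let $G_j(q):=\P(a_j\ge q)\ge\kappa$, so that $\P(K_j<0\mid a_j\ge q)=1-G_j(\bp_j)/G_j(q)$. Since $|G_j-S_j|\le c_j$ and $S_j\ge\kappa$,
\[\Bigl|1-\mf_j(q)-\frac{G_j(\bp_j)}{G_j(q)}\Bigr|\le\frac{|v_j(q)-s_j|}{S_j(q)}+\frac{2c_j}\kappa\le\frac{\Delta_j(q)}{\lambda\kappa}+\frac{2c_j}{\kappa}.\qedhere\]
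\end{proof}

Part (a) concerns portfolios rather than single claims. A defaulting bank does pay its senior creditors. What they gain is cancelled by the fees they pay on their claims against banks that turn out to be solvent.

\begin{corollary}\label{cor:dom}
In the setting of Theorem~\ref{thm:main}, there is a random vector $\xi$ with $\E\av{|\xi_i|}\le C\gamma$ such that the blockchain net worths $K$ solve~\eqref{eq:zero} exactly for the endowments $x+\xi$. Consequently, $K\le K^\alpha(x+\xi^+)$ in every state and for every $\alpha\in[0,1]$.
\end{corollary}
\begin{proof}
Take $\xi_i:=I_i-\sum_jL_{ji}\ind{K_j\ge0}$, and apply Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:compare}.
\end{proof}

The zero-recovery equation is the only restriction on the default probabilities of approximate equilibria.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass} hold with $Z$ constant. Let $\theta\in[0,1]^n$ and $\zeta:=\av{|\theta_i-\Theta_i(\theta)|}+1/F$. Then there is a mixed profile $\sigma$ with
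\[R(\sigma)\le C(\delta^{2/5}+\zeta),\qquad\av{|\P(K_i<0)-\theta_i|}\le C(\delta^{1/5}+\zeta).\]
\end{theorem}
\begin{proof}
Let $J_i:=\sum_jL_{ji}(1-\theta_j)$, $S_j^\circ(q):=\P(x_j+J_j\ge q)$ and $s_j^\circ:=S_j^\circ(\bp_j)=1-\Theta_j(\theta)\ge\kappa$. Let $\hat f_j(q)$ be $1-s_j^\circ/S_j^\circ(q)$ rounded down to the grid. This function is nonincreasing, and
\[s_j^\circ\le(1-\hat f_j(q))S_j^\circ(q)\le s_j^\circ+1/F .\]
Under $\sigma$, each creditor of $j$ bids its whole claim at the fee $\hat f_j(q)$, where $q$ is uniform on $[0,\bp_j]$ and is drawn independently for each claim. Then $\mf_j=\hat f_j$ almost everywhere.

Write $\psi^\circ$ and $\Psi^\circ$ for the values attached to $S^\circ$. If $\bar B_j(f)>0$, then $\psi_j^\circ(f)\in[s_j^\circ,s_j^\circ+1/F]$. If $\bar B_j(f)=0$, then $\psi_j^\circ(f)=(1-f)S_j^\circ(q_0)$ with $q_0=\bar B_j((f,1])$. This too is at most $s_j^\circ+1/F$. Indeed, either $q_0=\bp_j$, or $\mf_j(q)<f$ for $q>q_0$ and we let $q\downarrow q_0$. Hence, almost surely,
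\[\max_b\Psi_i^\circ(b)\le\Psi_i^\circ(b_i)+\frac1F,\qquad|\Psi_i^\circ(b_i)-J_i|\le\frac1F+\sum_jL_{ji}|\theta_j-\Theta_j(\theta)|.\]
The second inequality gives $\|T_0S^\circ-S^\circ\|\le\zeta$ and $\|T_0S^\circ-S^\circ\|_*\le g\zeta$. By~\eqref{eq:T1}, $\|S^\sigma-S^\circ\|\le\zeta/\kappa$. By~\eqref{eq:T2}, $\|S^\sigma-S^\circ\|_*\le C\zeta$.

By Lemma~\ref{lem:mf} and the first inequality, the regret of bank $i$ is at most
\[2e_i+1/F+2\max_b|\Psi_i(b)-\Psi_i^\circ(b)|.\]
Also, $|\P(K_i<0)-\theta_i|\le c_i+|s_i-s_i^\circ|+|\Theta_i(\theta)-\theta_i|$. Average both bounds over $i$ and use~\eqref{eq:psi}.
\end{proof}

\begin{remark}
If $g\max_j\bp_j<1$, then $\Theta$ is an $\ell^1$-contraction. By Theorem~\ref{thm:main}(b), the default probabilities of all Nash equilibria are then within $C\gamma/(1-g\max_j\bp_j)$ of its unique fixed point, on average over banks. When $\Theta$ has several fixed points, we do not claim that each is approached by \emph{exact} equilibria.
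\end{remark}

\subsection{Bidding under Systematic Shocks}

With a common factor, banks may weigh the states of $Z$ differently, so they need not agree on the value of a position. The parameter $\lambda$ limits this disagreement.

\begin{theorem}\label{thm:sys}
Let Assumption~\ref{ass} hold with arbitrary $Z$. Let $\sigma$ be any mixed profile, and let $\vartheta_j(q):=\P(K_j<0\mid a_j\ge q)$. Then
\begin{gather*}
\Bigl\langle\int\operatorname{dist}\bigl(\mf_j(q),\,[\lambda\vartheta_j(q),\,\vartheta_j(q)/\lambda]\bigr)\,dq\Bigr\rangle\le C\gamma,\\
\lambda\,\E\mathcal E-C\gamma\le\E M\le\lambda^{-1}\E\mathcal E+C\gamma .
\end{gather*}
In particular, if banks maximize expected net worth, then $|\E M-\E\mathcal E|\le C\gamma$.
\end{theorem}
\begin{proof}
We have $v_j(q)-s_j=(S_j(q)-s_j)-\mf_j(q)S_j(q)$, a difference of two nonnegative terms. Since $\varphi(X-Y)\ge\lambda X-Y$ for $X,Y\ge0$, Lemma~\ref{lem:eq} gives
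\[\lambda\E[S_j(q)-s_j]-\Delta_j(q)\le\mf_j(q)\E S_j(q)\le\lambda^{-1}\bigl(\E[S_j(q)-s_j]+\Delta_j(q)\bigr).\]
Again let $G_j(q):=\P(a_j\ge q)$, so that $|G_j(q)-\E S_j(q)|\le c_j$. With $\Delta_j':=(\Delta_j+3c_j)/\lambda$,
\begin{equation}\label{eq:sys}
\lambda[G_j(q)-G_j(\bp_j)]-\Delta_j'(q)\le\mf_j(q)G_j(q)\le\lambda^{-1}[G_j(q)-G_j(\bp_j)]+\Delta_j'(q).
\end{equation}
Dividing by $G_j(q)\ge\kappa$ proves the first claim.

For the second, note that $\E\mathcal E=\av{\int[G_j(q)-G_j(\bp_j)]\,dq}$ and $\E\min\{a_j,\bp_j\}=\int G_j(q)\,dq$. By Lemma~\ref{lem:mf} and~\eqref{eq:cov}, $\av{\E I_i}$ is within $\av{e_i}$ of $\av{\int\E v_j(q)\,dq}$. So $\E M$ is within $\av{e_j+c_j}$ of $\av{\int\mf_j(q)G_j(q)\,dq}$. Now integrate~\eqref{eq:sys}.
\end{proof}

\subsection{Implications for Financial Stability}

We illustrate the results on a network with $m\ge2$ banks and $m$ depositors. Each bank owes $1/(2(m-1))$ to every other bank and $1/(2m)$ to every depositor. It thus has liabilities $1$ and claims $1/2$. Depositors owe nothing and have independent endowments, uniform on $[0,1]$. All players have the limited liability payoff $W_i(K)=K^+$.

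Let $\nu_c$ be the law that is uniform on $[c,c+1/4]$ with probability $0.9$ and uniform on $[1,2]$ with probability $0.1$. In both cases below, Assumption~\ref{ass} holds with $g=3.6$, $\kappa=\lambda=0.1$ and $\delta=1/(2(m-1))$. Limits are taken along an arbitrary sequence of Nash equilibria with $m,F\to\infty$, so that $\gamma\to0$.

\begin{example}\label{ex:indep}
Let the banks have independent endowments with law $\nu_{0.495}$. If all claims were paid in full, each bank would default with probability $1.8\%$.

Under Eisenberg--Noe clearing there is almost no contagion. To see this, put $p_j:=\min\{1,x_j+0.4995\}$ for each bank $j$. The mean of $1-p_j$ is $3.6\cdot0.0055^2/2<10^{-4}$. By the law of large numbers, with probability tending to one, all banks receive at least $0.4995$ under $p$. Then $p\le\Phi^1(p)$, and only banks with $x_j<0.5005$ can default. The limiting default rate is therefore at most $1.98\%$.

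For blockchain clearing, let $t$ be the average default probability of the banks. Theorem~\ref{thm:main}(b) gives
\[t=0.9\min\{1,\,0.02+2t\}+o(1).\]
The limiting equation has the unique solution $t=0.9$ in $[0,1]$. So the default rate tends to $90\%$ along every sequence of equilibria.
\end{example}

With a systematic shock, the blockchain can do worse than zero recovery. Fees that are bid against a crisis must also be paid when the crisis does not come. The defaults they cause then justify higher fees.

\begin{proposition}\label{prop:crisis}
Fix $\epsilon\in(0,0.05]$. With probability $\epsilon$ there is a crisis ($Z=1$), and the banks' endowments are independent and uniform on $[0,2]$. Otherwise ($Z=0$) they are independent with law $\nu_{1/2}$. Under centralized clearing with any $\alpha\in[0,1]$, no bank defaults when $Z=0$. Along every sequence of Nash equilibria of the bidding game with $m,F\to\infty$,
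\[\frac1m\sum_{i\text{ bank}}\P(K_i<0\mid Z=0)\longrightarrow0.9 .\]
\end{proposition}
\begin{proof}
When $Z=0$ we have $x_i\ge1/2$ for every bank, so full payment is a fixed point of $\Phi^\alpha$.

For the blockchain, let $t_j:=1-s_j(0)$, and let $t$ be the average of $t_j$ over the banks. Since $|\P(K_j<0\mid Z=0)-t_j|\le c_j/(1-\epsilon)$, it suffices to show that $t\to0.9$.

Fix a bank $j$ and a position $q$. Put $\ell:=1-v_j(q|0)\ge\mf_j(q)$ and $w(q):=\frac12\min\{1-q,\frac12\}$. As $\Psi_j\in[0,1/2]$ and $x_j$ is uniform on $[0,2]$ in a crisis, $S_j(q|1)-s_j(1)\ge w(q)$. Hence $v_j(q|1)-s_j(1)\ge w(q)-\ell$, while $v_j(q|0)-s_j(0)=t_j-\ell$. Lemma~\ref{lem:eq} gives
\[(1-\epsilon)\varphi(t_j-\ell)+\epsilon\bigl(\lambda w(q)-\ell\bigr)\le\Delta_j(q).\]
If $\ell>t_j$, this says $\ell\ge(1-\epsilon)t_j+\epsilon\lambda w(q)-\Delta_j(q)$. If $\ell\le t_j$, it says
\[\bigl((1-\epsilon)\lambda+\epsilon\bigr)\ell\ge(1-\epsilon)\lambda t_j+\epsilon\lambda w(q)-\Delta_j(q).\]
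Here $(1-\epsilon)\lambda\ge0.095$ and $(1-\epsilon)\lambda+\epsilon\in[0.1,0.145]$. In both cases, $\ell\ge0.65t_j+\epsilon w(q)/10-10\Delta_j(q)$. By the third bound of Lemma~\ref{lem:eq},
\begin{equation}\label{eq:loss}
1-\psi_j(\mf_j(q)|0)\ge0.65t_j+\epsilon w(q)/10-12\Delta_j(q).
\end{equation}

Let $\omega_{ji}(q):=b_{ji}(\mf_j(q))/\bar B_j(\mf_j(q))$. Then $\int\omega_{ji}(q)\,dq=L_{ji}$ almost surely, and $\sum_i\E\omega_{ji}(q)=1$. When $Z=0$, the loss of bank $i$ on its claims is
\[X_i:=\tfrac12-\Psi_i(b_i|0)=\sum_j\int\bigl(1-\psi_j(\mf_j(q)|0)\bigr)\omega_{ji}(q)\,dq\in[0,\tfrac12].\]
By the definition of $\nu_{1/2}$,
\[t_i=0.9\,\E\min\{1,4X_i\}.\]
In particular $t\le0.9$. We now insert~\eqref{eq:loss} into $X_i$. The terms containing $\Delta_j$ have an expectation that is $O(\gamma)$ on average over banks. Keeping the first term of~\eqref{eq:loss} gives
\begin{equation}\label{eq:amp}
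t\ge0.9\min\{1,\,1.3t\}-o(1).
\end{equation}

Next keep the second term. For each bank $j$, the function $\sum_{i\text{ bank}}\E\omega_{ji}$ takes values in $[0,1]$ and has integral $1/2$. As $w$ is nonincreasing, the integral of $w$ against this function is at least $\int_{1/2}^1w(q)\,dq=1/16$. Since $\min\{1,4X_i\}\ge2X_i$, we get $t\ge1.8\epsilon/160-o(1)$.

Every limit point $t^*$ of $t$ is therefore positive. By~\eqref{eq:amp}, it satisfies $t^*\ge\min\{0.9,\,1.17t^*\}$. Hence $t^*=0.9$.
\end{proof}

For $\epsilon=0$, zero fees are an equilibrium with no defaults, because every claim is then paid in full. Proposition~\ref{prop:crisis} shows that, in the large-network limit, no equilibrium stays close to this outcome once a crisis has positive probability.

These results settle the two suggestions of Section~\ref{sec:motivation} for non-cooperative banks with small exposures and independent shocks. The first is correct in a precise form: by Theorem~\ref{thm:main}(c), the mean book reveals the conditional default probabilities of the debtor. The second fails, by Corollary~\ref{cor:dom}. The high recovery in the four-bank example of~\cite[Section 5.2]{ABF} was obtained for Pareto optimal bids, to which our equilibrium results do not apply.

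\section{Conclusion}\label{sec:conclusion}

We determined the recovery rate that arises when creditors buy seniority from miners. Under Assumption~\ref{ass}, with independent endowments and non-binding block capacity, it tends to zero as exposures and the fee increment shrink. This holds in every equilibrium and on every network topology. With a systematic shock, the miners still take at least a fixed share of the defaulted estates in expectation, up to the same error, and their fees can cause defaults in states where centralized clearing has none.

Several questions remain. First, our bounds are averages over banks, and we do not claim that their exponents are sharp. Second, we do not treat concentrated exposures, where a large creditor has little reason to bid against itself. Third, with both limited liability and a common factor, we have two-sided bounds rather than a formula. Finally, the loss comes from selling the order of payment, so it is natural to ask whether a different fee rule can reward the miners and still preserve recovery.

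\end{document}
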